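# Sharp Limits to the Savings from Splitting a Simple-Interest Student Loan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guasoni and Huang study the least cost of repaying a student loan when payments lie between income-dependent bounds, accrued interest is simple, and the final balance is forgiven and taxed. We determine how far this minimum can be lowered by holding the same debt as several loans, with the same rate, horizon, and bounds on total payments, if the borrower may direct each payment to any loan. The supremum of the relative saving, over all splits and payment bounds, is an explicit function of the loan rate, the discount rate, and the horizon. It is 30.8% for a 25-year loan at 7.54%, discounted at 3%. For each given split, we identify the payment schedule that maximizes the dollar saving and, if the horizon is long enough, compute that saving in closed form. The formula rests on an index rule that minimizes the time needed to repay simple-interest loans from a constant budget. Under this rule, the loan with the highest rate need not come first.

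## 1. Introduction

An American student who borrows throughout college usually graduates with several federal loans, which may be consolidated into one. If the loans share a rate and interest compounds, the distinction is immaterial, because the total balance follows the same linear equation in either case. Thus, the optimal strategy that Guasoni, Huang, and Khalili [7] find for one compound-interest loan also applies to any collection of loans with identical terms.

Accrued interest on federal loans, however, is generally not capitalized. Guasoni and Huang [6] add this feature to the model, together with the rule that a payment reduces principal only after it has cleared all accrued interest. They solve the resulting problem for very large and very small balances, and give necessary conditions for optimality in between.

With simple interest, the number of loans matters, because the priority of interest applies loan by loan. A borrower with several loans can reduce the principal of one while the interest on the others accumulates free of charge. For example, paying \$7,540 a year on a \$100,000 loan at 7.54% leaves the balance unchanged forever. The same payments extinguish four loans of \$25,000 each, at the same rate, in 24.7 years.

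This paper asks how much the minimum cost in [6] can be improved in this way. The main result is a lower bound on the cost of any split, as an explicit fraction of the single-loan minimum. The bound holds for every balance and income profile, including those for which [6] does not determine the optimal strategy, and it is sharp for all values of the rates, the horizon, and the tax. The extremal schedule pays interest only, followed by a balloon payment. If the loan rate is $\rho$ and the horizon is long enough, this schedule retires a finely split debt in about $(e-1)/\rho$ years.

Two further results describe how the savings are obtained. In the limit of fine splits, one switch from maximum to minimum payments is optimal for every balance. With finitely many loans and a constant budget, the fastest repayment serves loans one at a time, in the order of an explicit index. At equal rates, the largest loan comes first.

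The last conclusion contrasts with the usual benchmark in household finance, which directs payments to the highest rate [1, 4]. Repayment of multiple loans is treated as a scheduling problem by Gupta, Kunnathur, and Dandapani [9], and by Ng et al. [11], who allow preemption and compute approximate solutions. Once loans are known to be served one at a time, their order follows from the classical ratio rule for linearly deteriorating jobs [2, 8, 10]. Our contribution on this point is to prove that sharing or interrupting payments never helps. The discount factor $1/(1+\rho t)$ that arises for fine splits is the textbook one for simple interest [5], and the device of viewing each installment as a separate contract appears in [3]. We know of no earlier sharp comparison between the optimal costs of single and split loans.

Our conclusions depend on some assumptions. As in [6], income is deterministic. All loans start without accrued interest and, except in Theorem 3.1, have a common rate and horizon. Most importantly, the borrower may allocate the entire payment, including the required minimum. If a servicer restricts the allocation, our upper bounds on savings remain valid, but we do not claim that they remain sharp.

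Section 2 presents the model and the main result, and Section 3 examines a fixed collection of loans. Sections 4 and 5 contain the respective proofs, and Section 6 concludes.

## 2. Model and Main Result

Fix a discount rate $r>0$, a loan rate $\rho=r+\beta$ with $\beta>0$, a horizon $T>0$, and a tax rate $\omega\in(0,1)$. *Payment bounds* are integrable functions $0<m<M$ on $[0,T]$. The set $\mathcal A$ consists of the measurable payment rates $\alpha$ with $m\le\alpha\le M$.

As in [6, Section 3], the balance $b$ and the principal $p$ of a loan of size $x>0$ satisfy
$$
\dot b_t=\rho p_t-\alpha_t,\qquad p_t=\min_{s\le t}b_s,\qquad b_0=x, \tag{2.1}
$$
until $b$ reaches zero, after which both remain zero. Accrued interest is $q=b-p$.

A *split* of $x$ is a vector $\mathbf x=(x_1,\dots,x_n)$ with $x_1\ge\dots\ge x_n>0$ and sum $x$. An *allocation* of $\alpha$ divides it into measurable rates $\alpha^i\ge0$ among the loans still outstanding. Each loan follows (2.1), with its own balance $b^i$, principal $p^i$, and accrued interest $q^i$. Denote the totals by $B,P,Q$. The *end time* and the cost of an allocation are
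$$
\tau=\inf\{t:B_t=0\}\wedge T,\qquad \int_0^\tau e^{-rt}\alpha_t\,dt+\omega e^{-r\tau}B_\tau .
$$
Let $v(\mathbf x)$ be the infimum of the cost over $\alpha\in\mathcal A$ and its allocations. For $n=1$, this is the value $v(x)$ studied in [6].

The results involve the two functions
$$
W(t)=\rho\int_t^Te^{-rs}ds+e^{-rT},\qquad g(u)=(1+u)\log(1+u)-u .
$$
The first is the present value of paying the interest on one dollar from $t$ to $T$, and then the dollar itself. The second is increasing and convex, with $g(0)=0$ and $g(e-1)=1$.

**Theorem 2.1.** *Define*
$$
\bar t=T\wedge\frac{e-1}{\rho},\qquad \gamma=\frac{g(\rho\bar t)\,W(\bar t)}{W(0)}\in(0,1).
$$

*(i) For all payment bounds and every split $\mathbf x$ of $x$,*
$$
(1-\gamma)\,v(x)\le v(\mathbf x)\le v(x).
$$

*(ii) For every split $\mathbf x$ of $x$, the supremum of $1-v(\mathbf x)/v(x)$ over nondecreasing payment bounds is at least $(1-x_1/x)\gamma$.*

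*In particular, $\gamma$ is the best constant in (i) for every $r,\beta,\omega,T$.*

When $\rho T\ge e-1$, the fraction of the cost that no split can eliminate is
$$
1-\gamma=\frac{\rho\,\big(1-e^{-(e-1)r/\rho}\big)}{\rho-\beta e^{-rT}} .
$$
For the parameters $\rho=7.54\%$, $r=3\%$, $T=25$ used in [6], this gives $\gamma\approx30.8\%$. As $r\downarrow0$ with $\rho$ fixed, the fraction tends to $(e-1)/(1+\rho T)$, so no positive fraction works for all loan terms. Part (ii) also shows that few loans are needed: $n$ equal loans already achieve at least $1-1/n$ of the extremal saving.

The next result finds the least cost over all splits for given payment bounds. For $\alpha\in\mathcal A$, set
$$
y_t=x-\int_0^t\frac{\alpha_s}{1+\rho s}ds,\qquad \hat\tau=\inf\{t:y_t=0\}\wedge T,
$$
$$
\hat J(\alpha)=\int_0^{\hat\tau}e^{-rt}\alpha_t\,dt+\omega e^{-r\hat\tau}(1+\rho\hat\tau)\,y_{\hat\tau}.
$$
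This is the cost when each dollar of principal can be retired at time $t$ for $1+\rho t$ dollars.

**Theorem 2.2.** *Let $\alpha^{(s)}=M1_{[0,s]}+m1_{(s,T]}$ and $t_p=T\wedge(1/r-1/\rho)$. Define $\hat v(x)=\inf_{0\le s\le t_p}\hat J(\alpha^{(s)})$. Then every split satisfies*
$$
\hat v(x)\le v(\mathbf x)\le \hat v(x)+x_1\max_{0\le t\le T}W(t)g(\rho t).
$$
*Hence $\hat v(x)$ is the infimum of $v(\mathbf x)$ over all splits of $x$.*

Thus, fine splitting restores the max-min form that optimal strategies have under compound interest [7]. The two theorems also enclose the single-loan value of [6], for every balance, in the interval $[\hat v(x),\,\hat v(x)/(1-\gamma)]$, whose endpoints require only a one-dimensional minimization.

## 3. Finitely Many Loans

The analysis of a fixed split begins with a simpler question: how quickly can a constant budget repay several loans? For this question, the loans may have different rates and there is no forgiveness.

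**Theorem 3.1.** *Consider simple-interest loans with sizes $x_i>0$ and rates $\rho_i>0$, paid at the constant total rate $K>\max_i\rho_ix_i$. Set*
$$
a_i=\frac{K}{K-\rho_ix_i},\qquad c_i=\frac{\log a_i}{\rho_i},
$$
*and number the loans so that the index $(a_i-1)/c_i$ is nonincreasing in $i$. Over all allocations, the least time to full repayment is*
$$
\sum_{i=1}^n c_i\prod_{j>i}a_j .
$$
*It is attained by paying the loans one at a time, in this order.*

The index is the loan rate multiplied by $(a_i-1)/\log a_i$, a factor that increases with the share of the budget absorbed by the loan's interest. For example, take a budget of \$10,000 a year, a loan of \$100,000 at 6%, and a loan of \$20,000 at 7%. Repayment takes 19.9 years if the large loan comes first, and 20.7 years in the opposite order, which both "highest rate first" and "smallest balance first" prescribe. In general, the two orders take $a_2c_1+c_2$ and $a_1c_2+c_1$, and the ratio of the second time to the first is unbounded as $a_1\to\infty$.

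Return now to the model of Section 2. An *interest-only allocation* is an allocation of the constant rate $\rho x$. Define
$$
S(\mathbf x)=\sup\,W(\tau)\,(x-B_\tau),
$$
where the supremum is over interest-only allocations. For $n\ge2$, Theorem 3.1 shows that, absent forgiveness, the fastest such allocation pays the largest loan first and ends at
$$
t_{\mathbf x}=\frac1\rho\sum_{i=1}^n(\log a_i)\prod_{j>i}a_j,\qquad a_i=\frac{x}{x-x_i}.
$$

**Theorem 3.2.** *For every split $\mathbf x$ of $x$,*
$$
\sup_{m,M}\big(v(x)-v(\mathbf x)\big)=S(\mathbf x),
$$
*whether the supremum is over all payment bounds or only nondecreasing ones. Moreover, for $n\ge2$:*

*(i) if $T\ge t_{\mathbf x}$, then $S(\mathbf x)=xW(t_{\mathbf x})$;*

*(ii) if $T<t_{\mathbf x}$, then $S(\mathbf x)\le xe^{\beta T-\rho t_{\mathbf x}}$, with equality when $T\ge t_{\mathbf x}-\rho^{-1}\log a_n$.*

For $n$ equal loans with $\rho=7.54\%$, $r=3\%$, and $T=25$, the theorem yields the following values.

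| Number of loans | 2 | 4 | 8 | limit |
|---|---|---|---|---|
| Payoff time $t_{\mathbf x}$ (years) | 27.6 | 24.7 | 23.7 | 22.8 |
| Extremal saving per dollar borrowed | 0.389 | 0.482 | 0.520 | 0.554 |

The extremal payment bounds force a balloon payment just before $T$, but sizable savings arise without it. In the example of the introduction, with constant payments and $\omega=40\%$, the single loan costs about \$151,500 and the four loans about \$131,600.

## 4. Proofs for Section 2

Lemma 4.2 compares the balances of single and split loans. Lemma 4.3 bounds the payments on a single loan, and Proposition 4.4 constructs the test functions that turn this bound into Theorem 2.1(i). Lemma 4.5 provides the extremal example.

By changing the units of time and money, assume that $\rho=x=1$, so that $0<r<1$. Set
$$
h(t)=(1+t)e^{-rt},\qquad w(t)=\int_0^te^{-rs}ds+e^{-rt}.
$$
The function $h$ increases up to $1/r-1$ and then decreases to zero. The function $w$ increases from $1$ towards $1/r$. Thus
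$$
W(t)=e^{-rt}w(T-t),\qquad e^{-rt}\le W(t)\le e^{-rt}/r. \tag{4.1}
$$

**Remark 4.1.** For any rate $\rho$, the principal in (2.1) is absolutely continuous. It is locally constant on $\{q>0\}$, and $\dot p=\dot b$ a.e. on $\{q=0\}$. Hence, a.e.,
$$
q\,\dot p=0,\qquad 0\le-\dot p\le(\alpha-\rho p)^+. \tag{4.2}
$$
Integrating from the last zero of $q$ before $t$, after which $p$ is constant, gives $q_t\le\rho tp_t$.

We also use a comparison principle. If $z,\tilde z$ are continuous and
$$
\tilde z_t-z_t\le\int_0^t\Big(\min_{[0,s]}\tilde z-\min_{[0,s]}z\Big)ds\quad\text{for all }t,
$$
then $\tilde z\le z$. Indeed, the integrand is at most $\max_{[0,s]}(\tilde z-z)^+$, so Gronwall's inequality applies.

In what follows, $b,p,q$ refer to the single loan and $B,P,Q$ to the split, both paid at the same total rate $\alpha$.

**Lemma 4.2.** *For any allocation of an integrable $\alpha\ge0$ and any $t\le\tau$:*

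*(i) $(1+t)y_t\le B_t\le b_t$;*

*(ii) if the loans are paid off one at a time, then $B_t\le(1+t)y_t+x_1g(t)$;*

*(iii) the part of the cost incurred after $t$, tax included, is at most $W(t)P_t+e^{-rt}Q_t$, and hence at most $W(t)B_t$.*

*Proof.* Since $P_t\le\min_{[0,t]}B$, the comparison principle gives $B\le b$. Next, differentiation shows that
$$
\frac{B_t}{1+t}-y_t=\int_0^t\frac{\sum_i(sp^i_s-q^i_s)}{(1+s)^2}\,ds .
$$
Each summand is nonnegative by Remark 4.1, which proves (i).

A summand vanishes if its loan is repaid or has received no payment. Under the assumption of (ii), the sum is therefore at most $sx_1$. As $\int_0^ts(1+s)^{-2}ds=g(t)/(1+t)$, (ii) follows.

For (iii), let $U_t=W(t)P_t+e^{-rt}Q_t$. By (4.1),
$$
\dot U_t=(W(t)-e^{-rt})\dot P_t-re^{-rt}Q_t-e^{-rt}\alpha_t\le-e^{-rt}\alpha_t .
$$
Integrate from $t$ to $\tau$, and note that $U_\tau=e^{-r\tau}B_\tau$. ∎

For a function $\phi$ on $[0,T]$, write
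$$
I_\phi(s)=\int_0^s\phi(t)\,dt+\phi(s).
$$
Let $\mu$ be the measure on $[0,T]$ that consists of $\alpha_t\,dt$ during the life of the single loan, plus an atom $b_T$ at $T$.

**Lemma 4.3.** *If $\phi:[0,T]\to\mathbb R$ is nonincreasing, then $\int\phi\,d\mu\le\sup_{s\le T}I_\phi(s)$.*

*Proof.* Let $\sigma$ be a random time in $[0,T]$ with $\mathbb P(\sigma>t)=p_t$ for $t<T$, and let $\nu$ be the sum of its law and $p_t\,dt$. Both $\mu$ and $\nu$ have mass $1+\int_0^Tp_s\,ds$. For $t<T$,
$$
\mu[0,t]=1-b_t+\int_0^tp_s\,ds\le1-p_t+\int_0^tp_s\,ds=\nu[0,t].
$$
As $\phi$ is nonincreasing, $\int\phi\,d\mu\le\int\phi\,d\nu=\mathbb E[I_\phi(\sigma)]$. ∎

### 4.1. Three Cases

The test function depends on when the split ends.

**Proposition 4.4.** *For every $\tau\in[0,T]$, there exist $\lambda>0$ and a nonincreasing $\phi$ such that $I_\phi\le\lambda$ on $[0,T]$ and*
$$
\phi(t)\ge\frac{\lambda}{1+t}-\gamma e^{-rt}\ \text{ on }[0,\tau],\qquad \phi(t)\ge(1-\gamma)e^{-rt}\ \text{ on }[\tau,T]. \tag{4.3}
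$$

*Proof.* First observe that
$$
\frac{e^{-r\bar t}g(\bar t)}{w(\bar t)}\le\gamma\le e^{-r\bar t}. \tag{4.4}
$$
The upper bound follows from (4.1), the monotonicity of $w$, and $g(\bar t)\le1$. The lower bound follows from $W(0)=\int_0^{\bar t}e^{-rt}dt+W(\bar t)$ and $W(\bar t)\ge e^{-r\bar t}$.

*Case 1: $\tau\le\bar t$.* Let $\lambda=\max_{[\tau,\bar t]}h$, attained at $u$. Define $\phi$ by the first expression in (4.3) on $[0,\tau]$, and by the second on $(\tau,T]$.

Since $r(1+t)\le e^{rt}$, for $t<\tau$ we have
$$
(1+t)^2\phi'(t)=\gamma r(1+t)^2e^{-rt}-\lambda\le\gamma(1+\tau)-\lambda\le h(\tau)-\lambda\le0 .
$$
Also, $\lambda\ge h(\tau)$ gives $\phi(\tau)\ge(1-\gamma)e^{-r\tau}$. Thus $\phi$ is nonincreasing and satisfies (4.3).

For $s\le\tau$, integration gives
$$
I_\phi(s)-\lambda=\lambda f(s)-\gamma w(s),\qquad\text{where } f(s)=\frac{g(s)}{1+s}.
$$
On $(0,e-1]$ we have $g(s)\le s$ by convexity, $g'-g=s(1-\log(1+s))\ge0$, and $w\ge h$. Therefore
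$$
\frac{f'}{f}=\frac{s}{(1+s)g}\ge\frac1{1+s},\qquad \frac{g'}g\ge1,\qquad \frac{w'}w\le\frac{1-r}{1+s}.
$$
It follows that both $f/w$ and $hf/w=e^{-rs}g/w$ are nondecreasing on $[0,e-1]$. As $s\le u\le\bar t$, (4.4) yields
$$
\frac{\lambda f(s)}{w(s)}\le\frac{h(u)f(u)}{w(u)}\le\frac{e^{-r\bar t}g(\bar t)}{w(\bar t)}\le\gamma,
$$
so $I_\phi(s)\le\lambda$.

On $(\tau,T]$, the function $I_\phi$ increases because $r<1$, and its value at $T$ is $\lambda\log(1+\tau)+W(\tau)-\gamma W(0)$. Since either $\bar t=T$ or $\bar t=e-1$,
$$
W(\tau)-\gamma W(0)=\int_\tau^{\bar t}\frac{h(t)}{1+t}dt+h(\bar t)\big(1-\log(1+\bar t)\big)\le\lambda\big(1-\log(1+\tau)\big).
$$
Hence $I_\phi\le\lambda$ throughout.

Case 1 covers every $\tau$ unless $T>\bar t=e-1$, which we now assume. Then $\gamma=W(\bar t)/W(0)$. Let $\tau_0\ge\bar t$ be the largest solution of $h(\tau_0)=h(\bar t)$.

*Case 2: $\bar t\le\tau\le\tau_0$.* Use the pair that Case 1 constructs for the end time $\bar t$, in which $\lambda=h(\bar t)$. On $[\bar t,\tau_0]$ we have $h\ge\lambda$, so $\lambda/(1+t)-\gamma e^{-rt}\le(1-\gamma)e^{-rt}$ there. Thus (4.3) still holds.

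*Case 3: $\tau>\tau_0$.* For $u\in[\tau_0,T]$, set $k(u)=1/h(u)$, so that
$$
k'(u)=e^{ru}\,\frac{r(1+u)-1}{(1+u)^2}\ge0 .
$$
Define
$$
\psi_u(t)=\begin{cases}\dfrac1{1+t}-\gamma k(u)e^{-rt},&t\le u,\\[2mm](1-\gamma)k(u)e^{-rt},&t\ge u,\end{cases}\qquad\quad \phi_u(t)=\max_{[t,T]}\psi_u .
$$
Both branches equal $(1-\gamma)/(1+u)$ at $t=u$. It suffices to show that $I_{\phi_u}\le1$ for every $u$, and then take $\lambda=h(\tau)$ and $\phi=\lambda\phi_\tau$. The inequality holds for $u=\tau_0$, because the function from Case 2 is nonincreasing and dominates $h(\tau_0)\psi_{\tau_0}$, hence also $h(\tau_0)\phi_{\tau_0}$.

We first show that $\Lambda(u)=I_{\phi_u}(T)$ is nonincreasing. The map $u\mapsto\phi_u(t)$ is Lipschitz, uniformly in $t$, so $\Lambda$ is Lipschitz. Fix an interior point $u$ where $\Lambda$ is differentiable. By Fatou's lemma, $\Lambda'(u)$ can be bounded above using the upper left derivatives of $\phi_u(t)$ in $u$.

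The times $t\ge u$, together with the terminal term, contribute
$$
Z=(1-\gamma)k'(u)W(u).
$$
For $t<u$, let $t'\in[t,u]$ attain the maximum that defines $\phi_u(t)$. If $t'<u$, then $\phi_{u-\varepsilon}(t)\ge\psi_{u-\varepsilon}(t')$, so the upper left derivative is at most $-\gamma k'(u)e^{-rt'}$. If $t'=u$, then $\phi_{u-\varepsilon}(t)\ge\psi_{u-\varepsilon}(u-\varepsilon)$, so it is at most $-(1-\gamma)/(1+u)^2$.

These negative contributions offset $Z$ in each of the following situations, where $\psi_u'$ denotes the derivative in $t$ of the first branch.

(a) Suppose that $\psi_u'<0$ on $[0,u]$. Then $t'=t$, and
$$
\gamma\int_0^ue^{-rt}dt\ge\gamma\big(W(0)-W(\bar t)\big)=(1-\gamma)W(\bar t)\ge(1-\gamma)W(u).
$$

(b) Suppose that the largest $\xi\in[0,u]$ with $\psi_u'(\xi)\ge0$ is less than $u$. Then $t'\le t\vee\xi<u$. The inequality $\psi_u'(\xi)\ge0$ reads $\gamma r(1+\xi)h(\xi)\ge h(u)$, and so $\gamma h(\xi)\ge e^{-ru}/r$. By $r<1$ and (4.1),
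$$
\gamma\int_0^ue^{-r(t\vee\xi)}dt\ge\gamma\Big(h(\xi)-\frac{e^{-ru}}r\Big)\ge(1-\gamma)\frac{e^{-ru}}r\ge(1-\gamma)W(u).
$$

(c) Suppose that $\psi_u'(u)\ge0$, that is, $\gamma r(1+u)\ge1$. Then $\gamma ru\ge1-\gamma$, and (4.1) gives
$$
Z\le(1-\gamma)\frac{k'(u)e^{-ru}}r\le u\,\min\Big\{\gamma k'(u)e^{-ru},\ \frac{1-\gamma}{(1+u)^2}\Big\}.
$$
Each $t<u$ contributes at most the negative of this minimum.

Hence $\Lambda'\le0$ a.e., and $\Lambda\le\Lambda(\tau_0)\le1$. As $I_{\phi_u}$ increases on $[u,T]$, it follows that $I_{\phi_u}(s)\le1$ whenever $s\ge u$.

Finally, let $s<u$ and $u'=s\vee\tau_0$. Since $k$ is nondecreasing, $\psi_u\le\psi_{u'}$ on $[0,u']$, while $\psi_u\le(1-\gamma)/(1+u')=\psi_{u'}(u')$ on $[u',T]$. Thus $\phi_u\le\phi_{u'}$ on $[0,u']$. It follows that $I_{\phi_u}(s)\le I_{\phi_{u'}}(s)\le1$, because $u'$ is either $s$ or $\tau_0$. ∎

### 4.2. The Extremal Schedule

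For an interest-only allocation, set $D=1-B$. Until full repayment,
$$
\dot D=1-P\ge D\ge0,\qquad\text{and hence } WD \text{ is nondecreasing on }[0,\tau], \tag{4.5}
$$
because $\dot W=-e^{-rt}\ge-W$.

**Lemma 4.5.** *Let $m=1+\varepsilon^{-1}1_{(T-\varepsilon,T]}$ and $M=m+\varepsilon$. As $\varepsilon\downarrow0$,*
$$
v(x)\to W(0),\qquad \limsup v(\mathbf x)\le W(0)-S(\mathbf x).
$$

*Proof.* Every $\alpha\in\mathcal A$ is at least $1$, so $b=p$. On $[0,T-\varepsilon]$ we have $\dot b\ge b-1-\varepsilon$, whence $b\ge1-\varepsilon e^T$. Afterwards $\dot b\le-1/\varepsilon$, so the loan is repaid by $T$. For small $\varepsilon$, therefore,
$$
\int_0^{T-\varepsilon}e^{-rt}dt+e^{-rT}(1-\varepsilon e^T)\le v(x)\le W(0),
$$
where the upper bound is Lemma 4.2(iii) with $n=1$ and $t=0$.

Now take any interest-only allocation, with end time $\tau$ and total balance $B$. Follow it until $T-\varepsilon$, and then allocate $m$ arbitrarily. By Lemma 4.2(iii), the cost is at most $\int_0^\tau e^{-rt}dt+W(T-\varepsilon)B_{T-\varepsilon}$. This converges to $W(0)-W(\tau)(1-B_\tau)$. ∎

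*Proof of Theorem 2.1.* (i) Fix $\alpha\in\mathcal A$ and an allocation. Let $J_1$ and $J_n$ be the costs of the single loan and of the split. Since $B\le b$, we have $J_n\le J_1$.

Let $\mu'$ consist of $\alpha_t\,dt$ on $[0,\tau]$ plus an atom $B_\tau$ at $\tau$. By Lemma 4.2(i), $\mu-\mu'$ is a nonnegative measure on $[\tau,T]$, and $\int(1+t)^{-1}d\mu'\ge1$. Write $C=\int e^{-rt}d\mu$ and $C'=\int e^{-rt}d\mu'$, which are the two costs with $\omega$ replaced by $1$. Proposition 4.4 and Lemma 4.3 give
$$
\lambda-\gamma C'+(1-\gamma)(C-C')\le\int\phi\,d\mu\le\lambda,
$$
that is, $C'\ge(1-\gamma)C$.

If $B_\tau=0$, then $J_n=C'$ and $J_1\le C$. If $B_\tau>0$, both debts last until $T$, and $J_n-(1-\gamma)J_1$ is an affine function of $\omega$ that is nonnegative at $\omega=0$ and at $\omega=1$. In either case $J_n\ge(1-\gamma)J_1$. Taking infima proves (i).

(ii) For $\alpha\equiv1$ we have $(1+t)y_t=1-g(t)$. Pay the loans one at a time. Lemma 4.2(i) gives $\tau\ge\bar t$, and Lemma 4.2(ii) gives $D_{\bar t}\ge(1-x_1)g(\bar t)$. By (4.5),
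$$
S(\mathbf x)\ge W(\bar t)D_{\bar t}\ge(1-x_1)\gamma W(0).
$$
The claim follows from Lemma 4.5. ∎

*Proof of Theorem 2.2.* By Lemma 4.2(i), every allocation of $\alpha$ has $\tau\ge\hat\tau$ and costs at least $\hat J(\alpha)$. Paying the loans one at a time costs at most $\hat J(\alpha)+x_1W(\hat\tau)g(\hat\tau)$. This follows from Lemma 4.2(ii) if $\hat\tau=T$, and from Lemma 4.2(ii) and (iii) otherwise.

It remains to show that some $\alpha^{(s)}$ is no more costly than $\alpha$. Integration by parts yields
$$
\hat J(\alpha)=1+\int_0^Th'(t)\,y_t^+\,dt-(1-\omega)h(T)\,y_T^+ .
$$
By continuity, choose $s\in[0,t_p]$ such that the path $y^{(s)}$ of $\alpha^{(s)}$ agrees with $y$ at $t_p$. The difference $y^{(s)}-y$ is nonincreasing before $s$ and nondecreasing after $s$. Hence $y^{(s)}\le y$ before $t_p$, where $h'\ge0$, and $y^{(s)}\ge y$ on $[t_p,T]$, with $h'\le0$ on $(t_p,T]$. Therefore $\hat J(\alpha^{(s)})\le\hat J(\alpha)$. ∎

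## 5. Proofs for Section 3

The proof of Theorem 3.1 is a verification argument. It shows that the remaining time under the best sequential plan cannot fall faster than time passes.

*Proof of Theorem 3.1.* Rescale money so that $K=1$. For a general state of loan $i$, extend the definitions to
$$
a_i=\frac1{1-\rho_ip^i},\qquad c_i=a_iq^i+\frac{\log a_i}{\rho_i}.
$$
Suppose that this loan is left unpaid for a time $t$ and then receives the whole budget. Clearing its interest takes $a_i(q^i+\rho_ip^it)$, and repaying its principal takes $\rho_i^{-1}\log a_i$. It is thus repaid at time $a_it+c_i$.

Paying the loans one at a time in an order $\pi$ therefore takes a time $V_\pi$, equal to the composition of these affine maps evaluated at zero. Among two adjacent loans, it is at least as fast to put $i$ before $j$ exactly when $(a_i-1)/c_i\ge(a_j-1)/c_j$. Hence the index order attains $V=\min_\pi V_\pi$, as in [2, 8]. Repaid loans correspond to the identity map and can be omitted.

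Now follow an arbitrary allocation. Then $V$ and all $V_\pi$ are absolutely continuous in time, and a.e. $\dot V=\dot V_\pi$ for every minimizing $\pi$. At such a time, number the outstanding loans $1,\dots,N$ in their current index order, and set
$$
t_0=0,\qquad t_i=a_it_{i-1}+c_i,\qquad A_i=\prod_{j\le i}a_j .
$$
The chain rule gives
$$
\dot V=\sum_{i=1}^N\frac{A_N}{A_i}\,(\dot a_it_{i-1}+\dot c_i).
$$
By (4.2), $\dot c_i=a_i\dot b^i=a_i-1-a_i\alpha^i$. We claim that
$$
\dot a_it_{i-1}+\dot c_i\ge a_i-1-A_i\alpha^i. \tag{5.1}
$$

If $q^i>0$, then $\dot a_i=0$, and (5.1) follows from $a_i\le A_i$.

If $q^i=0$, the index of loan $i$ is $\rho_i(a_i-1)/\log a_i\ge\rho_i$. Thus $\rho_ic_j\le a_j-1$ for $j<i$, which gives $1+\rho_it_j\le a_j(1+\rho_it_{j-1})$. By induction,
$$
1+\rho_it_{i-1}\le A_{i-1}.
$$
Moreover, $\alpha^i\le1$ and (4.2) imply $-\dot p^i\le\alpha^i/a_i$, so that $\dot a_i=\rho_ia_i^2\dot p^i\ge-\rho_ia_i\alpha^i$. The left side of (5.1) is then at least $a_i-1-a_i(1+\rho_it_{i-1})\alpha^i$, which proves the claim.

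Substituting (5.1) and telescoping,
$$
\dot V\ge(A_N-1)-A_N\sum_i\alpha^i=-1 .
$$
As $V=0$ at full repayment, no allocation finishes before the initial value of $V$. ∎

For Theorem 3.2, take again $\rho=x=1$. The gap $b-B$ grows at the rate $p-P$. The next lemma shows that an interest-only allocation can always match this rate. Its idea is to withhold the payments that reduce the single loan's principal, and to pay the interest on them instead.

**Lemma 5.1.** *For any allocation of any $\alpha\in\mathcal A$, with end time $\tau$, there is an interest-only allocation whose total principal $\tilde P$ satisfies*
$$
p_t-P_t\le1-\tilde P_t,\qquad 0\le t\le\tau .
$$

*Proof.* With the convention $0/0=0$, define on $[0,\tau]$
$$
\ell^i_t=\int_0^t(-\dot p_s)\frac{\alpha^i_s}{\alpha_s}ds,\qquad N^i_t=\int_0^t(\alpha^i_s-\dot\ell^i_s+\ell^i_s)\,ds,\qquad z^i=b^i+\ell^i .
$$
By (4.2), $0\le\dot\ell^i\le\alpha^i$ and $\sum_i\ell^i=1-p$. Hence each $N^i$ is nondecreasing, and their sum is $N_t=t-q_t\le t$. Furthermore,
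$$
z^i_t=x_i+\int_0^t(p^i_s+\ell^i_s)\,ds-N^i_t,\qquad \min_{[0,t]}z^i\le p^i_t+\ell^i_t. \tag{5.2}
$$

Define $F^i$ on $[0,N_\tau]$ by $F^i(N_t)=N^i_t$. These functions are well defined and nondecreasing. They add up to the identity, so they are Lipschitz. At each time $t\le N_\tau$, assign the rate $(F^i)'(t)$ to loan $i$. Any payment assigned to a repaid loan, and the whole unit rate after time $N_\tau$, goes to the outstanding loan with the lowest number.

This defines an interest-only allocation, with balances $\tilde b^i$. While loan $i$ is outstanding, its cumulative payments by time $t\le\tau$ are at least
$$
F^i(t\wedge N_\tau)\ge F^i(N_t)=N^i_t .
$$
By (5.2) and the comparison principle, $\tilde b^i\le z^i$ during this period. The inequality persists after repayment because $z^i\ge0$. Therefore $\tilde p^i\le p^i+\ell^i$, and summing over $i$ gives $\tilde P\le P+1-p$. ∎

*Proof of Theorem 3.2.* Lemma 4.5 shows that the supremum is at least $S(\mathbf x)$, even over nondecreasing bounds.

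For the converse, fix $\alpha\in\mathcal A$ and an allocation, and set
$$
\Delta=b_\tau-B_\tau=\int_0^\tau(p_t-P_t)\,dt\ge0 .
$$
If $\tau=T$, then $J_1-J_n=\omega e^{-rT}\Delta$. If $\tau<T$, then $\Delta=b_\tau$, and Lemma 4.2(iii), applied to the single loan, gives $J_1-J_n\le W(\tau)p_\tau+e^{-r\tau}q_\tau$ with $p_\tau\le\Delta\wedge1$. In both cases,
$$
J_1-J_n\le e^{-r\tau}\Delta+\big(W(\tau)-e^{-r\tau}\big)(\Delta\wedge1). \tag{5.3}
$$

Take the interest-only allocation of Lemma 5.1, with end time $\tilde\tau$ and $\tilde D=1-\tilde B$. If $\tilde\tau\ge\tau$, then $\Delta\le\tilde D_\tau$, and (5.3) and (4.5) imply
$$
J_1-J_n\le W(\tau)\tilde D_\tau\le W(\tilde\tau)\tilde D_{\tilde\tau}\le S(\mathbf x).
$$
If $\tilde\tau<\tau$, then $\tilde D_{\tilde\tau}=1$ and $\Delta\le\int_0^\tau(1-\tilde P_t)\,dt=1+\tau-\tilde\tau$. Thus
$$
J_1-J_n\le W(\tau)+e^{-r\tau}(\tau-\tilde\tau)\le W(\tilde\tau)\le S(\mathbf x).
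$$
Taking infima yields $v(x)\le v(\mathbf x)+S(\mathbf x)$.

It remains to evaluate $S(\mathbf x)$. If $T\ge t_{\mathbf x}$, Theorem 3.1 shows that every interest-only allocation has $\tau\ge t_{\mathbf x}$. Hence $W(\tau)D_\tau\le W(t_{\mathbf x})$, with equality when the loans are paid from largest to smallest. This proves (i).

If $T<t_{\mathbf x}$, every interest-only allocation has $\tau=T$. Continue it beyond $T$ without forgiveness. By Theorem 3.1 the debt remains outstanding before $t_{\mathbf x}$, so $\dot D\ge D$ and $D\le1$ up to that time. Therefore $D_T\le e^{T-t_{\mathbf x}}$, which is the bound in (ii).

When the loans are paid from largest to smallest, the final period of length $\log a_n$ has one outstanding loan and no accrued interest. There $\dot D=D$, which gives the stated equality. ∎

## 6. Conclusion

With simple interest and free allocation of payments, the least cost of a student debt depends on how it is divided into loans. The single-loan minimum of Guasoni and Huang can be lowered by at most the fraction $\gamma$, and this limit is approached by fine splits under interest-only payments with a final balloon. The same schedule maximizes the dollar saving for each fixed split.

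Two questions remain open here. One is an explicit formula for $S(\mathbf x)$ at horizons shorter than those covered by Theorem 3.2. The other is the sharp constant when required payments must be spread across loans and only voluntary payments can be directed.
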